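# Source Policy Selection with Optimal Regret on Every Arrival Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how well $K$ diagnostic policies can be selected online for each individual sequence of patient contexts, when expected costs are Hölder continuous in the context. We assign a local radius to every case and show that the sum of these radii is the minimax regret of the sequence, up to a factor linear in the dimension. One online algorithm attains this value without knowing the horizon or the future contexts. In fixed dimension it is therefore within a constant factor of the best learner designed for the sequence, with no logarithm of the horizon $T$ or of $K$. We also show that this guarantee stops at Lipschitz smoothness. For every higher order of smoothness, in dimension two or more, the best possible factor is $(\ln T)^{1/2-o(1)}$.

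## Introduction

A decision support system that enters a new clinical domain often inherits several diagnostic policies from related domains. Which of them is cheapest depends on the patient's context and must be learned from the cases as they arrive. Xu, Sow, Turaga and van der Schaar (Xu et al.) formulate this task as a contextual bandit. Their main theorem bounds the regret by the numbers of clusters that the arrivals activate. For uniform arrivals in dimension $W$ and Hölder exponent $\alpha$, it gives $O(KT^{(2\alpha+W)/(3\alpha+W)}\ln T)$.

The better exponent $(\alpha+W)/(2\alpha+W)$ is known to be optimal for the worst arrival sequence. We ask for the optimal bound on *each* sequence. This raises three difficulties: i) A sequence can mix crowded and sparse regions at many scales, so no single resolution fits it. ii) The learner cannot tell which regions will become crowded, and the usual protection, a union bound over cases or policies, costs a logarithm. iii) A lower bound must be built around contexts that we do not choose.

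We resolve these difficulties with a quantity $\Phi$ that depends only on the contexts and on $K$. Our algorithm has regret $O(\Phi)$ in every metric space, with an absolute constant (Theorem 1). Every learner, even one told the whole sequence, has worst-case regret $\Omega(\Phi/\kappa)$, where $\kappa=O(\min\{W/\alpha,\ln T\})$ (Theorem 2). For smoother costs and $W\ge2$, no online learner is within a constant factor of optimal on all sequences (Theorem 3).

## Related Work

A first line of work assumes random contexts. The optimal worst-case exponent appears in (Rigollet and Zeevi 2010). Adaptive binning removes the logarithm of $T$, but not that of $K$, for densities bounded above and below (Perchet and Rigollet 2013). Later papers treat intrinsic dimension (Reeve, Mellor, and Brown 2018), covariate shift (Suk and Kpotufe 2021) and higher smoothness (Hu, Kallus, and Mao 2022). These results are minimax over classes of context distributions.

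The closest work is contextual zooming (Slivkins 2014). It handles arbitrary sequences in metric spaces and benefits from favorable arrivals and payoffs. Its bounds carry a factor $\ln T$, and its lower bound uses a specially constructed sequence. To our knowledge, no earlier result matches upper and lower bounds on every sequence.

We borrow several tools. Our control function is a local form of the MOSS confidence level (Audibert and Bubeck 2009), and our comparison of successive scales follows (Lepski, Mammen, and Spokoiny 1997). Radii like ours occur in regression (Schmidt-Hieber and Zamolodtchikov 2024) and in facility location (Mettu and Plaxton 2003), from which we take a greedy grouping. Theorem 2 uses a variable-radius version of the random partition of (Calinescu, Karloff, and Rabani 2005), analyzed as in (Mendel and Naor 2007). Theorem 3 adapts the geometrically growing stages used for linear bandits in (Li, Wang, and Zhou 2019). Table 1 gives a comparison.

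| | Xu et al. | Slivkins | Perchet and Rigollet | This paper |
|---|---|---|---|---|
| Arbitrary arrivals | Yes | Yes | No | Yes |
| Arbitrary metric | No | Yes | No | Yes |
| Optimal worst-case exponent | No | Yes | Yes | Yes |
| No logarithmic loss | No | No | For fixed $K$ | Yes |
| Matching lower bound on every sequence | No | No | No | Yes |

Table 1: Comparison of regret guarantees. The last two rows refer to fixed dimension.

## Computer-aided Diagnosis System

Let $\Pi$ be a set of $K\ge2$ source policies. As in the theorem of Xu et al., we consider the cases $t=1,\dots,T$ on which a source policy is applied. Their contexts $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$ form an arbitrary fixed sequence in a metric space $(\Theta,d)$. We write $d(s,t)$ for $d(\theta_s,\theta_t)$.

At case $t$ the learner sees $\theta_t$, selects $\sigma_t\in\Pi$ and observes a diagnosis cost $y_t\in[0,1]$. Given the past and $\sigma_t$, this cost has mean $V_{\theta_t}(\sigma_t)$. Let $\pi_t^*$ minimize $V_{\theta_t}$, and let $\Delta_t\ge0$ be the difference between the two smallest entries of $V_{\theta_t}$. The regret is
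$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[V_{\theta_t}(\sigma_t)-V_{\theta_t}(\pi_t^*)\big].$$

**Assumption.** *(Lipschitz) $|V_\theta(\pi)-V_{\theta'}(\pi)|\le d(\theta,\theta')$ for all $\pi,\theta,\theta'$.*

The setting of Xu et al. is $\Theta=[0,1]^W$ with $d=L\|\theta-\theta'\|^\alpha$ and $\alpha\le1$. (For $\alpha>1$ their condition admits only constant functions.) We assume that the learner knows $d$. Thus it needs $L$ as well as $\alpha$, whereas their control functions do not use $L$.

Our benchmark is the minimax regret of the sequence,
$$R^*(\boldsymbol\theta)=\inf\sup\mathrm{Reg}(T).$$
The infimum is over randomized learners that know $\boldsymbol\theta$ in advance. The supremum is over all cost models that satisfy the Assumption.

## Transfer Learning in Diagnosis

### Algorithm Overview

The algorithm estimates each policy on smaller and smaller neighborhoods of the current context. It stops when data become scarce or two successive estimates disagree. It then applies the policy with the lowest optimistic estimate. The amount of data it demands depends on the number of nearby arrivals, and not on the elapsed time.

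### Source policy selection and adaptive clustering

For each level $l=0,1,\dots$, put
$$r_l=2^{-l},\qquad \zeta(l)=K4^l,\qquad N_t(l)=\#\{s\le t:d(s,t)\le r_l\}.$$
We use the following notions.

1) **Active levels.** Level $l$ is *active* at $t$ if $N_t(l)\ge\zeta(l)$. The active levels form a finite initial segment. For them we set
$$k_t(l)=1+\lfloor\log_2(N_t(l)/\zeta(l))\rfloor,\qquad\gamma(t,l)=4^lk_t(l).$$

2) **Clusters.** If $l$ is active and no level-$l$ center is within $3r_l$ of $\theta_t$, then case $t$ becomes a level-$l$ center. The cluster $C_t(l)$ is the closed ball of radius $9r_l$ around the oldest level-$l$ center within $3r_l$ of $\theta_t$.

3) **Counters and estimates.** $M_C(\pi)$ is the number of earlier cases in $C$ that received $\pi$, including cases that precede the creation of $C$. Their mean cost is $\bar y_C(\pi)$.

**Algorithm 1** Policy Selection with Local Control Functions

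For each case $t$:

1. Determine $C_t(l)$ for every active level $l$.
2. For each $\pi$, examine $l=0,1,\dots$ until a level fails. Level $l$ passes if it is active, $M_{C_t(l)}(\pi)\ge\gamma(t,l)$ and, when $l\ge1$,
$$|\bar y_{C_t(l)}(\pi)-\bar y_{C_t(l-1)}(\pi)|\le39r_l.$$
3. If $\lambda=\lambda(\pi)$ is the last level passed, set $I(\pi)=\bar y_{C_t(\lambda)}(\pi)-13r_\lambda$. If level 0 fails, set $I(\pi)=-\infty$.
4. Apply $\sigma_t\in\arg\min_\pi I(\pi)$ and observe $y_t$.

## Theoretical Performance Evaluation

We first bound the regret of Algorithm 1, then prove the matching lower bound, and finally turn to smoother costs.

### Learning regret bound

Let $n(t,r)=\#\{s\le T:d(s,t)\le r\}$, and define
$$\rho_t=\min\big\{1,\ \inf\{r>0:r^2n(t,r)\ge K\}\big\},\qquad\Phi=\sum_{t=1}^T\rho_t.$$
The definition and the triangle inequality give three facts.

- (F1) If $r<\rho_t$, then $n(t,r)<K/r^2$.
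- (F2) If $\rho_t<1$, then $n(t,\rho_t)\ge K/\rho_t^2$.
- (F3) $|\rho_s-\rho_t|\le d(s,t)$.

**Theorem 1.** *For every metric space, sequence and $T$, Algorithm 1 satisfies the following.*

*(a) Let $\mathcal P_l$ be any partition of $G_l=\{t\le T:\Delta_t\le216r_l\}$ into sets of diameter at most $r_l$. Then*
$$\mathrm{Reg}(T)\le1040\sum_{l\ge0}\sum_{S\in\mathcal P_l}K2^l\log_2\Big(1+\frac{|S|}{K4^l}\Big).$$

*(b) $\mathrm{Reg}(T)\le3\cdot10^4\,\Phi$.*

*Proof.* We attribute the regret of each case to one of four events at one level, count these events, and then choose the partitions.

**Step 1: decomposition.** At an active level $l$, call $\pi$ *sampled* if $M_{C_t(l)}(\pi)\ge\gamma(t,l)$. Call it *misleading* if it is sampled and the average of the noise terms $y_s-V_{\theta_s}(\pi)$ in its estimate exceeds $r_l$ in absolute value. All of $C_t(l)$ is within $12r_l$ of $\theta_t$. So a sampled policy that is not misleading satisfies
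$$|\bar y_{C_t(l)}(\pi)-V_{\theta_t}(\pi)|\le13r_l.\tag{1}$$

Call level $l$ *bad* at $t$ if one of the following holds:

- (i) it is inactive;
- (ii) it is active and $\sigma_t$ is not sampled;
- (iii) $\sigma_t$ is misleading;
- (iv) $\pi_t^*$ is misleading.

Let $l$ be the smallest bad level. We claim that the regret of case $t$ is at most $208r_l$. This is trivial for $l=0$, so let $j=l-1\ge0$.

By (1), $\sigma_t$ passes levels $0,\dots,j$. Any policy with $\lambda=\lambda(\pi)\ge j$ has
$$|I(\pi)-\bar y_{C_t(j)}(\pi)|\le39(r_j-r_\lambda)+13r_\lambda\le39r_j.$$
Hence $I(\sigma_t)\ge V_{\theta_t}(\sigma_t)-52r_j$. If $\lambda(\pi_t^*)\ge j$, the same reasoning gives $I(\pi_t^*)\le V_{\theta_t}(\pi_t^*)+52r_j$. Otherwise $I(\pi_t^*)=-\infty$, or (1) at level $\lambda(\pi_t^*)$ gives $I(\pi_t^*)\le V_{\theta_t}(\pi_t^*)$. Since $I(\sigma_t)\le I(\pi_t^*)$, the regret is at most $104r_j=208r_l$.

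A positive regret at case $t$ is at least $\Delta_t$. With $H_l=\{t\le T:\Delta_t\le208r_l\}$, we get
$$\mathrm{Reg}(T)\le208\sum_l r_l\,\mathbb E\,\#\{t\in H_l:l\text{ is bad at }t\}.\tag{2}$$

**Step 2: two estimates.** Fix $l$, abbreviate $r_l,\zeta(l),k_t(l),N_t(l)$ to $r,\zeta,k_t,N_t$, and put
$$\Lambda=\sum_{S\in\mathcal P_l}\log_2(1+|S|/\zeta).$$

The clusters, the thresholds and $\pi_t^*$ are not random. Fix a cluster and a policy, and let $X_m$ be the sum of their first $m$ noise terms. By Hoeffding's lemma, each of $\exp(\pm4rX_M-2r^2M)$ is a supermartingale in $t$, where $M$ is the current counter. Ville's inequality gives
$$P(|X_m|>mr\text{ for some attained }m\ge m_0)\le2e^{-2m_0r^2}.\tag{3}$$

Next, let $u_1,\dots,u_p$ be cases at which $l$ is active, pairwise more than $3r$ apart and each within $3r$ of $H_l$. We claim that
$$p\le\Lambda,\qquad\sum_ik_{u_i}\le2\Lambda.\tag{4}$$
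Let $B_i=\{s\le T:d(s,u_i)\le r\}$. Since $|\Delta_s-\Delta_t|\le2d(s,t)$, we have $B_i\subseteq G_l$. No $S\in\mathcal P_l$ meets two of the $B_i$. Subadditivity of $\log_2(1+x)$ therefore gives $\sum_i\log_2(1+|B_i|/\zeta)\le\Lambda$. Finally, $|B_i|\ge2^{k_{u_i}-1}\zeta$ and $\log_2(1+2^{k-1})\ge(k+1)/2$. This proves (4).

**Step 3: counting.** The $i$-th case of a set $S\in\mathcal P_l$ has $N_t\ge i$. Also $\sum_S\min\{|S|,\zeta\}\le\zeta\Lambda$. We count each event within $H_l$.

*Event (i).* It occurs at most $\min\{|S|,\zeta\}$ times in $S$, and so at most $\zeta\Lambda$ times in total.

*Event (ii).* Among the cases of $H_l$ at which $l$ is active, pick $u_1$ with the largest $k_t$. Remove those within $3r$ of it as one group, and repeat. Each group has diameter at most $6r$, so it lies in $C_t(l)$ for each of its members $t$. Within group $i$, each policy is therefore applied while not sampled at most $4^lk_{u_i}$ times. By (4), the total is at most $2\zeta\Lambda$.

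*Event (iii).* By (4) applied to the centers, the cases of $H_l$ use at most $\Lambda$ level-$l$ clusters. For fixed $C$ and $\pi$, the cases with $C_t(l)=C$ and $\sigma_t=\pi$ have distinct counter values. By (3), the expected number of them at which $\pi$ is misleading is at most $\sum_{m\ge1}2e^{-2mr^2}\le4^l$. The expected total is at most $\zeta\Lambda$.

*Event (iv).* By (3), it has probability at most $2e^{-2k_t}$. At most $2^k\min\{|S|,\zeta\}$ cases of $S$ have $k_t=k$. Since $\sum_{k\ge1}2^{k+1}e^{-2k}<1$, the expected total is at most $\zeta\Lambda$.

The four counts add up to $5\zeta\Lambda$, and (2) proves (a).

**Step 4: choosing the partitions.** Scan the cases with $\rho_t<1$ in order of increasing $\rho_t$. If a leader $v$ is already within $2\rho_t$ of $t$, add $t$ to the group $\Gamma_v$ of one such leader. Otherwise $t$ becomes the leader of a new group. The sets $B_v=\{s:d(s,v)\le\rho_v\}$ of the leaders are disjoint.

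Every $s\in B_v$ has $\rho_s\ge\rho_v/2$. Indeed, if $\rho_s<\rho_v$, then the leader $v'$ of $s$ precedes $v$, so $2\rho_v<d(v,v')\le\rho_v+2\rho_s$. By (F2), $\sum_vK/\rho_v\le\sum_v\rho_v|B_v|\le2\Phi$. Also $\rho_v\le\rho_t$ on $\Gamma_v$. Thus
$$\sum_v\sqrt{K|\Gamma_v|}\le\frac12\sum_v\Big(\frac K{\rho_v}+\rho_v|\Gamma_v|\Big)\le\frac32\Phi.\tag{5}$$

Let $\mathcal P_l$ consist of the sets $\{t\in\Gamma_v\cap G_l:4\rho_t\le r_l\}$, which have diameter at most $r_l$, and of singletons for the other cases of $G_l$. The singletons of case $t$ contribute at most $\sum_{r_l<4\rho_t}r_l/\ln2\le12\rho_t$ to the double sum in (a). With $x_l=2^l\sqrt{K/|\Gamma_v|}$, the sets from $\Gamma_v$ contribute at most $\sqrt{K|\Gamma_v|}$ times
$$\sum_lx_l\log_2(1+x_l^{-2})\le2\int_0^\infty\log_2(1+x^{-2})\,dx<10.$$
By (5), the double sum is at most $27\Phi$. This proves (b). □

### Lower bound for every arrival sequence

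Let $\kappa$ be the least positive integer such that, for every $r$, no ball of radius $r$ contains more than $2^\kappa$ of the contexts at pairwise distances above $r/6$. For $T\ge2$ we always have $\kappa\le\lceil\log_2T\rceil$. If $d=L\|\theta-\theta'\|^\alpha$ for a norm on $\mathbb R^W$, a volume comparison bounds the number of such contexts by $(1+2\cdot6^{1/\alpha})^W\le13^{W/\alpha}$. Hence $\kappa\le\lceil4W/\alpha\rceil$.

**Theorem 2.** *Every sequence in every metric space satisfies $R^*(\boldsymbol\theta)\ge\Phi/(216\kappa)$.*

We use the standard testing argument of (Auer et al. 2002) in the following form.

**Lemma.** *Let $g_1,\dots,g_p:\Theta\to[0,1/4]$ be positive on disjoint sets, with $\sum_tg_i(\theta_t)^2\le K/32$ for each $i$. Suppose $g_i\ge h_i>0$ on a set $A_i$ of cases. For $\omega\in\Pi^p$, consider Bernoulli costs with means*
$$V_\theta(\pi)=\tfrac12-\sum_i\mathbf 1\{\omega_i=\pi\}g_i(\theta).$$
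*Every learner has regret at least $\frac14\sum_ih_i|A_i|$ for some $\omega$.*

*Proof.* Fix $i$ and the other coordinates of $\omega$. Let $P_\pi$ be the law of the history when $\omega_i=\pi$, and let $P_0$ be its law when $g_i$ is deleted. The Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12-g)\le4g^2$ for $g\le1/4$. The chain rule gives
$$\sum_\pi\mathrm{KL}(P_0\|P_\pi)\le4\sum_tg_i(\theta_t)^2\le K/8.$$
By the inequalities of Pinsker and Jensen, the total variation distance between $P_0$ and $P_\pi$ is at most $1/4$ on average over $\pi$. For uniform $\omega_i$, the expected fraction of $A_i$ that receives $\omega_i$ is therefore at most $1/K+1/4\le3/4$. Each other case of $A_i$ has regret at least $h_i$. Now average over $\omega$ and sum over $i$. □

*Proof of Theorem 2.* We find well separated sets of cases that carry half of $\Phi$, and place a bump on each.

Let $Z$ be a maximal set of cases with $d(s,s')>\min\{\rho_s,\rho_{s'}\}/4$ for distinct $s,s'\in Z$. Put
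$$F_t(u)=\#\{s\in Z:d(s,t)\le u\rho_s\}.$$
Maximality gives $F_t(1/4)\ge1$. By (F3),
$$d(s,t)\le\rho_s/2\quad\Longrightarrow\quad2\rho_t/3\le\rho_s\le2\rho_t.\tag{6}$$
So the cases counted by $F_t(1/2)$ are within $\rho_t$ of $t$ and are pairwise more than $\rho_t/6$ apart. Hence $F_t(1/2)\le2^\kappa$.

Let $u_i=\frac14+\frac i{4\kappa}$. Draw $i$ uniformly from $\{1,\dots,\kappa\}$ and, independently, a uniform ordering of $Z$. For each $t$, find the first $s\in Z$ with $d(s,t)\le u_i\rho_s$. Place $t$ in $A_s$ if also $d(s,t)\le u_{i-1}\rho_s$, and discard it otherwise. By the AM–GM inequality, $t$ is placed with probability
$$\frac1\kappa\sum_{i=1}^\kappa\frac{F_t(u_{i-1})}{F_t(u_i)}\ge\Big(\frac{F_t(1/4)}{F_t(1/2)}\Big)^{1/\kappa}\ge\frac12.$$
Fix an outcome in which the radii of the placed cases sum to at least $\Phi/2$. By (6), $\sum_s\rho_s|A_s|\ge\Phi/3$.

Suppose $s$ precedes $s'$, $t\in A_s$ and $t'\in A_{s'}$, and put $D=d(t,t')$. Then $d(s,t')>u_i\rho_s$, so $D>\rho_s/(4\kappa)$. By (6) and (F3), $\rho_{s'}\le2\rho_{t'}\le2\rho_t+2D\le3\rho_s+2D$. Hence
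$$\rho_s+\rho_{s'}<18\kappa D.\tag{7}$$

For each nonempty $A_s$, define
$$h_s=\frac{\rho_s}{18\kappa},\qquad g_s(\theta)=\max\Big\{0,\ h_s-\min_{t\in A_s}d(\theta,\theta_t)\Big\}.$$
By (7), these functions are positive on disjoint sets. The sum of any of them thus equals their maximum, so the means in the Lemma satisfy the Assumption.

The function $g_s$ vanishes beyond distance $5\rho_s/9$ from $\theta_s$. By (F1),
$$\sum_tg_s(\theta_t)^2\le h_s^2\,\frac{81K}{25\rho_s^2}\le\frac K{100}.$$
The Lemma gives $R^*(\boldsymbol\theta)\ge\frac14\sum_sh_s|A_s|\ge\Phi/(216\kappa)$. □

**Corollary.** *On every sequence, Algorithm 1 satisfies $\mathrm{Reg}(T)=O(\kappa)\,R^*(\boldsymbol\theta)$, with an absolute implied constant. In the setting of Xu et al., the factor is $O(W/\alpha)$ for all $T$, $K$ and $L$.*

Any regret guarantee that depends on the sequence, but not on the cost model, is at least $R^*(\boldsymbol\theta)$. In fixed dimension, no such guarantee can therefore improve on Theorem 1(b) by more than a constant on any sequence. Since $\Phi$ ignores the order of the cases, reordering them changes $R^*$ by at most a factor $O(\kappa)$.

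To evaluate $\Phi$, note that a set $S$ of cases with diameter $D_S$ has $\rho_t\le\max\{D_S,\sqrt{K/|S|}\}$ for $t\in S$. Every partition of the cases thus gives
$$\Phi\le\sum_S\big(|S|D_S+\sqrt{K|S|}\big).$$
In the sup norm, a grid with $\max\{1,\lfloor(L^2T/K)^{1/(2\alpha+W)}\rfloor\}$ cells per side recovers the known worst-case rate:
$$\Phi\le3\max\Big\{\sqrt{KT},\ L^{\frac W{2\alpha+W}}K^{\frac\alpha{2\alpha+W}}T^{\frac{\alpha+W}{2\alpha+W}}\Big\}.$$

Individual sequences can be far easier. Let $K=2$ and $L=\alpha=W=1$. Space $T^{3/4}$ contexts evenly and put all others at 0. Then $\Phi=O(\sqrt T)$. In contrast, the usual bound $\inf_r(rT+P_r/r)$, with $P_r$ the $r$-packing number of the contexts that occur, has order $T^{2/3}$.

The dependence on $\kappa$ in Theorem 2 cannot be improved in general.

**Proposition.** *For $K=2$ and infinitely many $T$, there are a metric space and a sequence with $R^*(\boldsymbol\theta)=O(\Phi/\ln T)$.*

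Here and below we use Exp4 (Auer et al. 2002). Its expected cost exceeds that of each of $N$ given selection rules by $O(\sqrt{TK\ln N})$.

*Proof.* Take a 3-regular graph on $T$ vertices whose spectral gap is bounded below by a constant (Hoory, Linial, and Wigderson 2006). Give each edge length $\epsilon=T^{-1/4}$, use the path metric, and let each vertex arrive once. For $k=\lfloor\frac14\log_2T\rfloor$ we have $n(t,k\epsilon)\le3T^{1/4}$. So $\rho_t\ge k\epsilon$ for large $T$, and $\Phi=\Omega(T^{3/4}\ln T)$.

By the spectral gap, every 1-Lipschitz function has variance $O(\epsilon^2)$ over the vertices. Always applying the policy with the smaller average cost therefore has regret $O(T\epsilon)$. Exp4 on the two constant rules gives $R^*=O(T^{3/4})$. □

### Smoother diagnosis costs

We now replace the Assumption by higher-order smoothness on $[0,1]^W$, with the sup norm. Let $\alpha>1$ and $q=\lceil\alpha\rceil-1$. Each function $\theta\mapsto V_\theta(\pi)\in[0,1]$ has partial derivatives of orders $1,\dots,q$ bounded by 1. Those of order $q$ are $(\alpha-q)$-Hölder with constant 1.

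Define $R^*$ for this class, and let
$$\mathrm{CR}(T)=\inf\sup\frac{\mathrm{Reg}(T)}{R^*(\boldsymbol\theta)}.$$
The infimum is over learners that know $T$ but not the future contexts. The supremum is over sequences and cost models. For $\alpha\le1$, the corresponding ratio is bounded by the Corollary. Implied constants below depend only on $\alpha$, $W$ and $K$.

**Theorem 3.** *For fixed $\alpha>1$, $W\ge2$ and $K\ge2$,*
$$\mathrm{CR}(T)=\Omega\Big(\sqrt{\ln T/\ln\ln T}\Big)\qquad\text{and}\qquad\mathrm{CR}(T)=O\big(\sqrt{\ln T}\big).$$

*Proof.* Steps 1 and 2 give the lower bound, and Steps 3 and 4 give the upper bound. Let $T$ be large.

**Step 1: sequences that are hard online.** Put
$$\beta=\min\{\alpha,2\},\quad J=\big\lfloor\tfrac14(1-1/\beta)\log_4T\big\rfloor,\quad m=\lfloor T/J\rfloor,\quad\delta=\frac1{2\sqrt m},\quad z_j=4^j\delta.$$
Then $z_J\le T^{-1/(2\beta)}$. For $\varepsilon\in\{\pm1\}^J$, let $w_j=\frac12+\sum_{i<j}\varepsilon_i4^{-i}$ and $w=w_{J+1}$. These numbers lie in $(1/6,5/6)$.

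Stage $j=1,\dots,J$ consists of $m$ cases with context $(z_j,w_jz_j,0,\dots,0)$. Any remaining cases repeat the last context. Costs are Bernoulli with
$$V_\theta(1)=\tfrac12,\qquad V_\theta(2)=\tfrac12+\tfrac14\big(w\theta^{(1)}-\theta^{(2)}\big),$$
where $\theta^{(i)}$ is the $i$-th coordinate. All other policies have cost 1. These means belong to the class. In stage $j$,
$$V(2)-V(1)=\frac\delta4\sum_{i\ge j}\varepsilon_i4^{j-i}.$$
This has sign $\varepsilon_j$ and magnitude at least $\delta/6$.

Flipping $\varepsilon_j$ changes the best policy in stage $j$, and leaves the contexts of stages $1,\dots,j$ unchanged. In stage $i\le j$ it changes $V(2)$ by $4^{i-j}\delta/2$. For $x,x'\in[1/4,3/4]$ we have $\mathrm{kl}(x,x')\le\frac{16}3(x-x')^2$. So the two laws of the history through stage $j$ have divergence at most
$$\frac{16}3\cdot\frac{m\delta^2}4\cdot\frac{16}{15}<\frac12.$$
By Pinsker's inequality, at each case of stage $j$ the two probabilities of a wrong selection sum to at least $1/2$. Averaged over $\varepsilon$, every online learner has regret at least $Jm\delta/24=\Omega(\sqrt{T\ln T})$.

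**Step 2: each of these sequences is easier when known.** Fix one of the sequences and any cost model in the class. On its $J$ distinct contexts, each $V(\pi)$ is within $O(z_J^\beta)=O(T^{-1/2})$ of its affine Taylor polynomial at the origin. The rule that minimizes these polynomials, with ties broken by index, has regret $O(\sqrt T)$.

This rule is determined by at most $K^2$ comparisons of affine functions on $J$ points of a plane. Half-planes have VC dimension 3, so each comparison has at most $(J+1)^3$ patterns by Sauer's lemma. A learner that knows the sequence can run Exp4 on the at most $(J+1)^{3K^2}$ possible rules. Hence $R^*(\boldsymbol\theta)=O(\sqrt{T\ln\ln T})$ for every $\varepsilon$. With Step 1, this proves the lower bound.

**Step 3: an online learner.** Now let the sequence be arbitrary, and put $a_l=2^{\alpha l}$. Call a dyadic cube of side $2^{-l}$ *heavy* if it contains at least $a_l^2$ of the $T$ cases. Let $\Psi$ be the sum of $a_l$ over all heavy cubes of all levels.

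Each cube serves the first $\lceil a_l^2\rceil$ cases that reach it and passes later ones to its children. Every cube used is the root, which is heavy, or a child of a heavy cube. In particular, $a_l=O(\sqrt T)$.

In a given cube, round the possible Taylor coefficients of order at most $q$ to multiples of $1/a_l$, and clip the polynomials to $[0,1]$. This gives a class $\mathcal F$ of $K$-tuples of functions with $\ln|\mathcal F|=O(\ln T)$. One member is uniformly within $O(1/a_l)$ of $V$ on the cube.

Let $\hat V_t$ be the exponentially weighted average forecast over $\mathcal F$, with learning rate $1/2$. Its cumulative square loss exceeds that of each member by at most $2\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi 2006). Taking expectations and summing over the cases that the cube serves,
$$\mathbb E\sum_t\big(\hat V_t(\sigma_t)-V_{\theta_t}(\sigma_t)\big)^2=O(\ln T).$$

Select policies by the SquareCB rule (Foster and Rakhlin 2020). If $b$ minimizes $\hat V_t$, each $\pi\ne b$ has probability $p(\pi)=1/(K+\eta(\hat V_t(\pi)-\hat V_t(b)))$, and $b$ has the rest. They prove that, for every $v\in[0,1]^K$,
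$$\sum_\pi p(\pi)\big(v(\pi)-\min v\big)\le\frac{2K}\eta+\frac\eta4\sum_\pi p(\pi)\big(\hat V_t(\pi)-v(\pi)\big)^2.$$
With $\eta=a_l/\sqrt{\ln T}$, the cube has regret $O(a_l\sqrt{\ln T})$. Summing over the cubes gives $\mathrm{Reg}(T)=O(\Psi\sqrt{\ln T})$.

**Step 4: $R^*(\boldsymbol\theta)=\Omega(\Psi)$.** Write $2Q$ and $3Q$ for the closed concentric dilates of a cube $Q$. Scan the heavy cubes from finest to coarsest, and keep $Q$ if $3Q$ is disjoint from $3Q'$ for all cubes $Q'$ already kept.

Charge each heavy $Q$ to a kept cube $Q'$, no larger than $Q$, such that $3Q'$ meets $3Q$. A kept cube is charged at most $7^W$ times per level. Since $a_l$ is geometric in $l$, we get $\sum_{\text{kept}}a_l=\Omega(\Psi)$.

Let $Q$ be kept, with level $l$. No heavy cube $Q''$ of level $l+3$ meets $2Q$. Otherwise $3Q''\subseteq3Q$, and the kept cube to which $Q''$ is charged would have excluded $Q$. Hence $2Q$ contains $O(a_l^2)$ cases, while $Q$ contains at least $a_l^2$.

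Rescale a fixed smooth cutoff to get $\phi_Q$ with values in $[0,1]$, equal to 1 on $Q$ and to 0 outside $2Q$. Put $g_Q=c\,\phi_Q/a_l$. Its derivatives up to order $q$ are $O(c)$, and so are the Hölder constants of its derivatives of order $q$. The same holds for any sum of these functions, because at most two of them are involved at any pair of points.

For a small constant $c$, the means in the Lemma therefore belong to the class, and $\sum_tg_Q(\theta_t)^2\le K/32$. The Lemma gives $R^*(\boldsymbol\theta)\ge\frac c4\sum_{\text{kept}}a_l=\Omega(\Psi)$. With Step 3, this proves the upper bound. □

## Conclusion

We replaced the cluster-count regret bound of Xu et al. with a bound that is optimal for each arrival sequence, up to a factor linear in the dimension. For Hölder exponents up to one, advance knowledge of the patients is worth at most this factor. For smoother costs in two or more dimensions, it can be worth $(\ln T)^{1/2-o(1)}$ and never more than $O(\sqrt{\ln T})$. We have not optimized the numerical constants. Three questions remain open: whether the factor $\ln\ln T$ in Theorem 3 can be removed, what happens when $\alpha>1$ and $W=1$, and whether another algorithm can avoid the factor $\kappa$ in the Corollary.

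## References

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Calinescu, G.; Karloff, H.; and Rabani, Y. 2005. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing* 34(2).

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Foster, D. J., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*.

Hoory, S.; Linial, N.; and Wigderson, A. 2006. Expander graphs and their applications. *Bulletin of the AMS* 43(4).

Hu, Y.; Kallus, N.; and Mao, X. 2022. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research* 70(6).

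Lepski, O. V.; Mammen, E.; and Spokoiny, V. G. 1997. Optimal spatial adaptation to inhomogeneous smoothness. *Annals of Statistics* 25(3).

Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*.

Mendel, M., and Naor, A. 2007. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society* 9(2).

Mettu, R. R., and Plaxton, C. G. 2003. The online median problem. *SIAM Journal on Computing* 32(3).

Perchet, V., and Rigollet, P. 2013. The multi-armed bandit problem with covariates. *Annals of Statistics* 41(2).

Reeve, H. W. J.; Mellor, J.; and Brown, G. 2018. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. In *ALT*.

Rigollet, P., and Zeevi, A. 2010. Nonparametric bandits with covariates. In *COLT*.

Schmidt-Hieber, J., and Zamolodtchikov, P. 2024. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30(3).

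Slivkins, A. 2014. Contextual bandits with similarity information. *Journal of Machine Learning Research* 15.

Suk, J., and Kpotufe, S. 2021. Self-tuning bandits over unknown covariate-shifts. In *ALT*.

Xu, J.; Sow, D.; Turaga, D.; and van der Schaar, M. Online transfer learning for differential diagnosis determination.
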